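# Entropy, Estimation and Profit in Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\rho$ be an unknown measure on $X\times[-1,1]$ with marginal density $\mu$ and regression function $f_\rho$. DeVore, Kerkyacharian, Picard and Temlyakov proposed to place the prior on the product $f_\mu=\mu f_\rho$, leaving $\mu$ arbitrary, and to find a set of nearly maximal profit by estimating $f_\mu$ in $L_1$. We analyze this problem for all symmetric convex priors $\Theta\subset L_1$. We prove that maximizing the profit and estimating $f_\mu$ have the same polynomial rates. The same holds for classification and $L_1$ regression with a fixed marginal. For $r>1/2$, the common rate is $m^{-r/(2r+1)}$ if and only if the $L_1$ entropy numbers of $\Theta$ have order $n^{-r}$. There are no logarithmic losses, and no smoothness, boundedness or square integrability is assumed. The threshold is sharp: for every $r<1/2$, some prior with entropy numbers of order $n^{-r}$ is learned polynomially faster. A weighted tight entropy gives the exponent in all cases. The main tool is a change of density theorem for the entropy of convex subsets of $L_1$.

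## 1 Introduction

The paper [7] asks for the best rate of learning under a given prior, and for the quantities of approximation theory that govern it. Its last section introduces a variant of regression, motivated by a bank that must decide which loans to grant. For this variant it gives upper bounds for certain priors, and no lower bounds. We treat the variant for general symmetric convex priors.

### 1.1 The learning problem

Let $X=[0,1]^d$. Throughout, $\|\cdot\|$ is the norm of $L_1(X,dx)$. We observe a sample $\mathbf z$ of $m$ independent pairs $(x_i,y_i)$ drawn from $\rho$, where $d\rho_X=\mu\,dx$ and $|y|\le1$. Write $f=f_\mu=\mu f_\rho$. Accepting the clients in $\Omega\subset X$ earns $\int_\Omega f$, so the lost profit is
$$\ell(f,\Omega):=\int f_+-\int_\Omega f=\frac12\Big(\|f\|-\int f\,(2\chi_\Omega-1)\Big).\tag{1.1}$$

Replacing $y$ by a random sign with mean $y$ changes neither $\mu$ nor $f$. We therefore assume $y=\pm1$ and identify $\rho$ with the pair $(\mu,f)$. Here $|f|\le\mu$, and $\rho$ has density $(\mu(x)+yf(x))/2$. In this form $f$ is a difference of two class densities, as in [10, 15], and (1.1) is the excess probability of misclassification.

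A *model* is a nonempty set $\mathcal M$ of such pairs. For $m\ge0$ put
$$e_m:=\inf_{f_{\mathbf z}}\sup_{\rho\in\mathcal M}E\|f-f_{\mathbf z}\|,\qquad p_m:=\inf_{\Omega_{\mathbf z}}\sup_{\rho\in\mathcal M}E\,\ell(f,\Omega_{\mathbf z}),\tag{1.2}$$
where randomized rules are allowed. Both sequences are nonincreasing. The choice $\Omega_{\mathbf z}=\{f_{\mathbf z}\ge0\}$, made in [7], gives $p_m\le e_m$.

We call $\mathcal M$ *balanced* if it is convex and contains $(\mu,-f)$ whenever it contains $(\mu,f)$. A *prior* will mean a nonempty symmetric convex subset $\Theta$ of the unit ball of $L_1$. Its model consists of all pairs $(\mu,f)$ with $f\in\Theta$, and is balanced. The entropy number $\epsilon_n=\epsilon_n(\Theta)$ is the infimum of the radii for which $2^n$ balls of $L_1$ cover $\Theta$.

### 1.2 The role of entropy

The minimum distance method of Yatracos [18, 8] gives
$$p_m\le e_m\le 3\epsilon_n+C\sqrt{n/m},\qquad m,n\ge1.\tag{1.3}$$
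Our concern is whether these two inequalities can be reversed.

For the first, the closest result we know is due to Yang [16]. He showed that classification is as hard as regression under a sufficient condition which holds for the usual smoothness classes. The conclusion fails for monotone functions, a class which is convex but not symmetric.

For the second, the lower bounds of Birgé [4], Yang and Barron [17], and [7, §3] require functions that are well separated in the loss and comparably close in a distance that controls information. Recent general results for convex classes, such as [2, 14], also rest on $L_2$ geometry. A packing in $L_1$ gives no such control. Its elements may have tall spikes which carry little mass but identify the element after few observations. This mechanism is known to make certain large classes of distributions learnable [3]. We determine when convexity prevents it.

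### 1.3 The results of this paper

Our first result shows that the reduction proposed in [7] loses nothing in polynomial rates.

**Theorem 1.1** *There is an absolute constant $C$ such that, for every balanced model and every $m\ge1$,*
$$p_m\le e_m\le C\sum_{j=0}^\infty p_{2^jm}.\tag{1.4}$$
*In particular, for $\beta>0$, if one of the two sequences is $O(m^{-\beta})$, or is $\asymp m^{-\beta}$, then so is the other.*

The theorem also applies when $\mu$ is fixed and $f_\rho$ ranges over an arbitrary symmetric convex class. It then says that classification is as hard as regression in $L_1(\rho_X)$.

Our second result is a direct and inverse theorem.

**Theorem 1.2** *Let $\Theta$ be a prior and let $r>1/2$. The following are equivalent:*

(i) $\epsilon_n=O(n^{-r})$;

(ii) $e_m=O(m^{-\frac r{2r+1}})$;

(iii) $p_m=O(m^{-\frac r{2r+1}})$.

*They are also equivalent when $O$ is replaced throughout by $\asymp$.*

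The restriction on $r$ cannot be relaxed to any smaller threshold.

**Theorem 1.3** (a) *Let $0<r\le1/2$ and $\epsilon_n\asymp n^{-r}$. For every $\beta>r(1-r)$ there is $c>0$ such that $p_m\ge cm^{-\beta}$ for $m\ge1$.*

(b) *Let $0<r<1/2$ and $\frac1{1-r}<q<2$. There is a prior with $\epsilon_n\asymp n^{-r}$ and*
$$e_m=O\Big(\Big(\frac{\log m}m\Big)^{\beta}\Big),\qquad \frac1\beta=\max\Big\{\frac1r+q,\ \frac q{q-1}+2\Big\}<\frac{2r+1}r.$$

For example, when $r=1/3$, Hölder balls have the classical exponent $1/5$. Part (b) gives a prior with the same order of entropy and an exponent above $0.216$. Part (a) excludes exponents above $2/9$.

The quantity that works on both sides of the threshold is a weighted version of the tight entropy of [7]. Logarithms are to base 2. Put $\phi(u):=|u|\log(1+|u|)$ and, for a probability density $v$,
$$J_v(f):=\int\phi(f/v)\,v .$$
This is infinite unless $f=0$ a.e. on $\{v=0\}$. Let $\gamma_m$ be the supremum of those $\eta\ge 0$ for which there are a density $v$, an integer $N\ge2$, and $f_1,\dots,f_N\in\Theta$ with
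$$\|f_i-f_k\|\ge\eta\quad(i\ne k),\qquad mJ_v(f_i)\le\log N.\tag{1.5}$$

**Theorem 1.4** *Every prior satisfies $e_m\ge c\gamma_m$, with $c>0$ absolute. If $p_m=O(m^{-\beta})$ for some $\beta>0$, then $e_m\le C(\Theta,\delta)\,m^\delta\gamma_m$ for every $\delta>0$. In that case $p_m$, $e_m$ and $\gamma_m$ agree up to factors $m^{o(1)}$.*

We do not determine the largest exponent compatible with a given $r<1/2$, nor the factors of order $m^{o(1)}$ at $r=1/2$.

Section 2 collects elementary facts, and §3 proves the change of density theorem. Lower bounds are proved in §4 and estimators are constructed in §5.

## 2 Models and information

**Lemma 2.1** *In a balanced model, $e_k\le\frac{4n}{k+1}e_n$ whenever $0\le k\le n$ and $n\ge1$. If $N$ is Poisson with mean $n$, then $Ee_N\le5e_n$. Both statements also hold with $p$ in place of $e$.*

**Proof:** Fix $\rho_0=(\mu_0,0)\in\mathcal M$ and put $\theta=(k+1)/(2n)$. The mixture $\theta\rho+(1-\theta)\rho_0$ belongs to $\mathcal M$ and has second component $\theta f$. With probability at least $1/2$, a sample of size $n$ from it uses at most $k$ draws from $\rho$.

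Given $k$ draws from $\rho$, simulate such a sample conditioned on this event and apply a rule for $n$ observations. Conditioning at most doubles the risk, and rescaling divides it by $\theta$. The Poisson bound follows from $E(N+1)^{-1}\le1/n$. □

We also need a standard form of the minimax theorem.

**Lemma 2.2** *If $\eta<e_m$, there is a random $\rho$ with finitely many values in $\mathcal M$ such that $E\|f-f_{\mathbf z}\|>\eta$ for every estimator with $\|f_{\mathbf z}\|\le1$.*

**Proof:** All the measures $\rho^m$ are dominated by one finite measure $\lambda$. Allow estimators whose values are signed measures of total variation at most one. They form the unit ball of $L_1(\lambda;C(X))^*$, which is convex and weak* compact. Each risk is a supremum of weak* continuous affine functionals, hence convex and lower semicontinuous.

By the minimax theorem [9], the minimum over estimators commutes with the supremum over finitely supported distributions of $\rho$. Replacing an estimate by its absolutely continuous part does not increase its error, so the common value is at least $e_m$. □

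We write $H$, $I$ and $\mathcal K$ for Shannon entropy, mutual information and Kullback–Leibler information, all in bits; see [6]. We use Fano's inequality in the following form. If $F$ is uniform on $N$ points, then any guess of $F$ from $W$ fails with probability at least $1-(I(F;W)+1)/\log N$. Also, if $\rho$ is determined by a random variable $V$, then $I(V;\mathbf z)\le mE\,\mathcal K(\rho,\rho_0)$ for any fixed $\rho_0$.

The function $\phi$ is convex and satisfies $\phi(3u)\le9\phi(u)$. It is comparable to $(1+u)\ln(1+u)-u$ on $[-1,\infty)$. Moreover,
$$\phi(\|f\|)\le J_v(f)\le C_q\int|f|^qv^{1-q},\qquad1<q\le2.\tag{2.1}$$

**Lemma 2.3** (a) *Let $\|f\|\le1$ and $\rho_{v,f}:=\big((1-\|f\|)v+|f|,\ f\big)$. Then $\mathcal K(\rho_{v,f},\rho_{v,0})\le CJ_v(f)$.*

(b) *For any $\rho=(\mu,f)$ and $\rho'=(\mu',f')$, we have $J_{\mu'}(f-f')\le C\mathcal K(\rho,\rho')$.*

**Proof:** We may assume that the right sides are finite. In (a) the likelihood ratio is $1+u$ with $|u|\le\|f\|+2|f|/v$. Hence $\phi(u)\le9\phi(\|f\|)+9\phi(f/v)$, and (2.1) applies.

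In (b) write $d\rho=(1+u)\,d\rho'$. Then $(f-f')/\mu'=E_{\rho'}[yu\mid x]$, and Jensen's inequality gives $J_{\mu'}(f-f')\le E_{\rho'}\phi(u)$. □

## 3 A change of density for entropy

The theorems of Maurey [13] and Lewis [11] use a change of density to compare the norms of $L_1$ and $L_q$ on the range of an operator or on a subspace. We need a comparison that preserves the order of the entropy of a convex set. It is most conveniently stated in terms of information.

**Theorem 3.1** *Let $1<q\le2$ and $r>1-1/q$. Let $\Theta$ be a prior with $\epsilon_k\le Ak^{-r}$ for all $k\ge1$, where $A>0$. Let $F$ be a random element of $\Theta$ with finitely many values. For every $n>0$ there is a random variable $W$ with finitely many values such that $I(F;W)\le n$ and*
$$\int_X\Big(E\,\big|F(x)-E[F(x)\mid W]\big|^q\Big)^{1/q}dx\le C(q,r)\,An^{-r}.\tag{3.1}$$

The idea is to describe a sum of $L$ independent copies of a random function by $k$ bits. This reveals at most $k/L$ bits about any one copy, yet its tall spikes remain visible in the sum. A median over a few repetitions removes the spikes of the other copies. The use of medians of random sums is borrowed from [5].

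**Proof:** Constants depend only on $q$ and $r$. For every real $k>0$, the set $\Theta$ is covered by at most $2^k$ balls of radius $CAk^{-r}$. For $k<1$ this follows from $\sup_\Theta\|f\|\le2\epsilon_1$, as one sees by considering the points $-f,0,f$.

Let $S(n)$ be the infimum of the left side of (3.1) over all admissible $W$. The function $S$ is bounded and vanishes for large $n$, so $B:=\sup_{n>0}n^rS(n)$ is finite. We shall prove
$$S(2n)\le2^{-r-1}S(n)+CAn^{-r}.\tag{3.2}$$
This gives $B\le B/2+CA$, and hence the theorem.

Let $W_0$ have finitely many values and satisfy $I(F;W_0)\le n$. Put
$$b:=F-E[F\mid W_0]\in2\Theta,\qquad\sigma(x):=(E|b(x)|^q)^{1/q}.$$
The function $b$ has mean zero. Since it has finitely many values, $|b|\le2^{j_1}\sigma$ for some integer $j_1\ge0$.

Choose $\kappa$ with $(q-1)/r<\kappa<q$ and put $\delta:=q-\kappa$. Fix an integer $h\ge2$ with $\delta h\ge q+1$, and set
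$$T:=2h-1,\qquad L_j:=\lceil2^{\kappa j}\rceil,\qquad k_j:=\frac{nL_j}{2T(j+1)^2},\qquad0\le j\le j_1.$$

*Step 1: the description.* Experiment $j$ is the following. Put $b_1=b$, draw independent copies $b_2,\dots,b_{L_j}$ of $b$, and form $\Sigma=\sum_lb_l\in2L_j\Theta$. Report the nearest center $\widehat\Sigma$ in a fixed cover of $2L_j\Theta$ by at most $2^{k_j}$ balls of radius $CAL_jk_j^{-r}$.

Independence gives $\sum_lI(b_l;\widehat\Sigma)\le H(\widehat\Sigma)\le k_j$. By symmetry, $I(b;\widehat\Sigma)\le k_j/L_j$.

Perform each experiment $T$ times, always with the same $b$ and with fresh companions. Let $W$ consist of $W_0$ and all the reports. Given $b$, the reports are independent of each other and of $(F,W_0)$. Hence
$$I(F;W)\le n+T\sum_jk_j/L_j\le2n.$$

Let $\tau_j(x):=E|\widehat\Sigma(x)-\Sigma(x)|$ in experiment $j$, and define
$$g:=\sum_j2^{(\delta-1)j}\tau_j,\qquad w:=\sigma+g.$$
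Since $\kappa r>q-1$,
$$\int g\le CAn^{-r}\sum_j(j+1)^{2r}2^{(q-1-\kappa r)j}\le CAn^{-r}.\tag{3.3}$$

*Step 2: recovering the spikes.* Fix $x$ with $w(x)>0$; at the other points $b(x)=0$. In experiment $j$, the inequality of von Bahr and Esseen [1] gives
$$E\Big|\sum_{l\ge2}b_l(x)\Big|^q\le2(L_j-1)\sigma(x)^q.$$
So this sum exceeds $2^jw(x)$ in modulus with probability at most $2\cdot2^{-\delta j}$.

Let $\mathcal A$ be the event $|\widehat\Sigma(x)-\Sigma(x)|>2^jw(x)$. By Markov's inequality,
$$P(\mathcal A)\le\frac{\tau_j(x)}{2^jw(x)}\le2^{-\delta j}.$$
The variables $P(\mathcal A\mid b_l)-P(\mathcal A)$ are projections of $\chi_{\mathcal A}$ onto mutually orthogonal subspaces, and they have the same distribution. By Bessel's inequality, $\alpha:=P(\mathcal A\mid b)-P(\mathcal A)$ satisfies
$$E\alpha^2\le P(\mathcal A)/L_j.\tag{3.4}$$
Given $b$, a report therefore differs from $b(x)$ at $x$ by more than $2^{j+1}w(x)$ with probability at most $3\cdot2^{-\delta j}+|\alpha|$.

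Let $\hat b_j$ be the pointwise median of the $T$ reports. The median makes such an error only if at least $h$ reports do. Since $|\alpha|^h\le\alpha^2$, (3.4) yields
$$P\big(|b(x)-\hat b_j(x)|>2^{j+1}w(x)\big)\le C\Big(2^{-(q+1)j}+\frac{\tau_j(x)}{2^jL_jw(x)}\Big).\tag{3.5}$$

*Step 3: summing the tails.* Let $F'$ be a conditionally independent copy of $F$ given $W$, and put $\Delta:=F(x)-F'(x)$. We now omit $x$.

The functions $E[F\mid W_0]$ and $\hat b_j$ are determined by $W$. Hence $P(|\Delta|>2^{j+2}w)$ is at most twice the right side of (3.5) for $j\le j_1$. It is zero for $j>j_1$. Since $L_0=1$, we also have $E|\Delta|\le2\tau_0\le2g$. For any integer $i\ge0$, it follows that
$$E|\Delta|^q\le(2^{i+2}w)^{q-1}E|\Delta|+\sum_{j\ge i}(2^{j+3}w)^qP(|\Delta|>2^{j+2}w)\le C2^{-i}w^q+C2^iw^{q-1}g.$$
Take $i$ to be a large constant and apply Young's inequality. This gives
$$(E|\Delta|^q)^{1/q}\le2^{-r-1}w+Cg.$$
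By Jensen's inequality, $E|F-E[F\mid W]|^q\le E|\Delta|^q$. Integrating over $X$, using (3.3), and taking the infimum over $W_0$ proves (3.2). □

## 4 Lower bounds

### 4.1 Lower bounds for estimation

**Proposition 4.1** *Under the assumptions of Theorem 3.1 on $q$, $r$ and $\Theta$, there is $c=c(q,r)>0$ such that, for integers $n\ge1$ and $m\geq 0$,*
$$e_m\ge\epsilon_{6n}/8\qquad\text{whenever}\quad m\le cA^{-q}n^{1+qr}.$$

**Proof:** Let $0<\epsilon<\epsilon_{6n}$. There are $2^{6n}$ points of $\Theta$ at mutual distances at least $\epsilon$. Let $F$ be uniform on them and take $W$ from Theorem 3.1. Let $\sigma$ be the integrand in (3.1) and put $S:=\int\sigma$. Since $W$ does not determine $F$, we have $S>0$.

Put
$$v:=\sigma/S,\qquad f:=\tfrac12\big(F-E[F\mid W]\big)\in\Theta,$$
and draw $\mathbf z$ from $\rho_{v,f}$. By Lemma 2.3 and (2.1),
$$E\,\mathcal K(\rho_{v,f},\rho_{v,0})\le C\int\sigma^qv^{1-q}=CS^q\le CA^qn^{-qr}.$$
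For small $c$ this gives $I(F;W,\mathbf z)\le I(F;W)+I(F,W;\mathbf z)\le2n$.

An estimator $f_{\mathbf z}$ yields the estimate $E[F\mid W]+2f_{\mathbf z}$ of $F$. By Fano's inequality, its error is at least $\epsilon/2$ with probability at least $1-\frac{2n+1}{6n}\ge\frac12$. Thus $E\|f-f_{\mathbf z}\|\ge\epsilon/8$. □

**Corollary 4.2** *Let $\Theta$ be a prior, $1<q\le2$, $r>1-1/q$ and $\beta=r/(1+qr)$.*

(a) *If $\epsilon_n\asymp n^{-r}$, then $e_m\ge cm^{-\beta}$ for some $c>0$.*

(b) *If $e_m=O(m^{-\beta})$, then $\epsilon_n=O(n^{-r})$.*

**Proof:** For (a), take $n=\lceil Cm^{1/(1+qr)}\rceil$ in Proposition 4.1.

For (b), suppose that $e_m\le B(m+1)^{-\beta}$ for all $m\ge0$. Let $\Theta'$ be the symmetric convex hull of a finite subset of $\Theta$. It satisfies the same bound. Its entropy numbers decay exponentially, so $A:=\max_{k\ge1}k^r\epsilon_k(\Theta')$ is attained at some $k$. We may assume $A>0$.

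If $k<6$, then $A\le6^r$. Otherwise apply Proposition 4.1 to $\Theta'$ with $n=\lfloor k/6\rfloor$ and $m=\lfloor cA^{-q}n^{1+qr}\rfloor$. We obtain
$$A(12n)^{-r}\le\epsilon_{6n}(\Theta')\le8B(m+1)^{-\beta}\le CBA^{q\beta}n^{-r}.$$
Since $q\beta<1$, this bounds $A$ by a constant $A_0$ independent of $\Theta'$.

Consequently $\Theta$ cannot contain $2^k+1$ points at mutual distances greater than $2A_0k^{-r}$, for any $k\ge1$. Hence $\epsilon_k(\Theta)\le2A_0k^{-r}$. □

**Proof of the lower bound in Theorem 1.4:** Take a family as in (1.5) and use the measures $\rho_{v,\theta f_i}$, where $\theta$ is a small absolute constant. Since $J_v(\theta f)\le\theta J_v(f)$, Lemma 2.3 gives
$$\mathcal K(\rho_{v,\theta f_i}^m,\rho_{v,0}^m)\le\tfrac18\log N.$$
Any guess of a uniformly chosen index $i$ then fails with probability bounded below. This follows from Fano's inequality if $N\ge4$ and from Pinsker's inequality if $N\le3$. Hence $e_m\ge c\theta\eta$. □

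### 4.2 Lower bounds for the profit

An error in estimating $f(x)$ costs profit only when it leaves the sign in doubt. We therefore add a known random function that moves the sign threshold to the scale of the error. This function must be available in the model, so we build it from independent copies of the error itself. Varying the number of copies reaches all relevant scales.

Let $(a,b)$ be a pair of bounded real random variables with $E[b\mid a]=a$. For $L=2^j$, take the following objects, all independent:

- copies $(a_l,b_l)$ and $(a_l',b_l')$ of $(a,b)$, for $1\le l\le L$;
- uniform random signs $\zeta_l,\zeta_l',\zeta_l''$;
- a variable $U$ uniform on $[-6,6]$.

Define
$$R:=U\sum_{l}(\zeta_l'a_l'+\zeta_l''b_l'),\qquad G_j:=E\Big|R+\sum_l\zeta_lb_l\Big|-E\Big|R+\sum_l\zeta_la_l\Big|.\tag{4.1}$$

**Lemma 4.3** *We have $G_j\ge0$ and, with $C$ absolute,*
$$(E|b-a|)^2\le C\,E|b|\sum_{j\ge0}2^{-j}G_j.$$

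**Proof:** Put
$$\xi:=(a^2+b^2)^{1/2},\qquad V:=\Big(\sum_l(a_l'^2+b_l'^2)\Big)^{1/2},\qquad Q:=\Big|\sum_l(\zeta_l'a_l'+\zeta_l''b_l')\Big|.$$
Let $u_j\le v_j$ be the lower quantiles of $V$ of orders $1/4$ and $1/2$. Then
$$P(V\le u_j)\ge\tfrac14,\qquad P(u_j\le V\le v_j)\ge\tfrac14,\qquad P(V\ge v_j)\ge\tfrac12.\tag{4.2}$$
Averaging over the signs alone, $EQ^2=V^2$ and $EQ^4\le3V^4$. The Paley–Zygmund and Chebyshev inequalities give $V/2\le Q\le4V$ with conditional probability at least $\frac3{16}-\frac1{16}$. Hence
$$P(u_j/2\le Q\le4v_j)\ge1/32.$$

In (4.1), replace the $a_l$ by the $b_l$ one at a time. Put
$$Y_l:=\sum_{k<l}\zeta_kb_k+\sum_{k>l}\zeta_ka_k,\qquad\Phi_l(t):=E|t+Y_l+R|.$$
Since $Y_l+R$ is symmetric, the $l$-th replacement contributes $E\Phi_l(b)-E\Phi_l(a)$ to $G_j$. This is nonnegative by Jensen's inequality.

Suppose $u_j>0$. By (4.2) and Chebyshev's inequality, $P(|Y_l|\le2u_j)\ge3/16$. Fix values $|Y_l|\le2u_j$ and $u_j/2\le Q\le4v_j$. Then $Y_l+R$ is uniform on an interval that contains $[-u_j,u_j]$ and has length at most $48v_j$. The measure $\Phi_l''$ is twice the law of $Y_l+R$, so it dominates $c\,dt/v_j$ on $[-u_j,u_j]$.

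Expand $\Phi_l$ about $a$. The linear term has mean zero and the remainder is nonnegative. Summing over $l$, we find
$$2^{-j}G_j\ge\frac c{v_j}\,E\big[(b-a)^2;\ \xi\le u_j\big].\tag{4.3}$$

It remains to sum over $j$. The first inequality in (4.2) implies $P(\xi\le u_j)^{2^j}\ge1/4$, so
$$P(\xi>u_j)\le2^{1-j}.\tag{4.4}$$
The function $\psi(t):=E\min(1,\xi^2/t^2)$ is nonincreasing, and $\int_0^\infty\psi=2E\xi$. If $0<t<v_j$, then $\frac12\le P(V\ge t)\le2^j\psi(t)$. Hence
$$\sum_j2^{-j}v_j=\int_0^\infty\sum_{j:\,v_j>t}2^{-j}\,dt\le4\int_0^\infty\psi=8E\xi\le16E|b|.$$

Let $j^*$ be the first $j$ with $\xi\le u_j$. By (4.4), it is finite almost surely, and
$$Ev_{j^*}\le4\sum_j2^{-j}v_j\le64E|b|.$$
By (4.3),
$$\sum_j2^{-j}G_j\ge cE\big[(b-a)^2/v_{j^*};\ \xi>0\big].$$
The Cauchy–Schwarz inequality completes the proof. □

**Proof of Theorem 1.1:** We may assume $e_m>0$. By Lemma 2.1, $e_{4m}\ge e_m/16$. Let $\rho=(\mu,f)$ be the random measure of Lemma 2.2 for sample size $4m$ and $\eta=e_{4m}/2$. Given $\rho$, let $D$ and $D^*$ be independent samples from $\rho$ whose sizes are Poisson with mean $m$. Put
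$$\bar\rho:=E[\rho\mid D]\in\mathcal M,\qquad b:=f-E[f\mid D],\qquad a:=E[b\mid D,D^*].$$

The mean error of the posterior mean is at most twice that of any estimator. Also $b-a=f-E[f\mid D,D^*]$, and the two samples together have at most $4m$ points with probability at least $1/2$. Lemmas 2.1 and 2.2 therefore give
$$E\|b\|\le10e_m,\qquad E\|b-a\|\ge e_{4m}/4\ge e_m/64.\tag{4.5}$$

Let $L=2^j$. Take $2L$ independent copies of this construction and form the random function $R$ of (4.1). For a sign $\zeta$, write $\rho^\zeta:=(\mu,\zeta f)$.

Because $\mathcal M$ is balanced, $\pm a/2$ and $\pm b/2$ are second components of elements of $\mathcal M$. So is $R/(24L)$. Let $\tau$ be such an element, obtained as a convex combination of the finitely many values of $\rho^{\pm}$ with coefficients determined by the variables that define $R$. Then
$$\rho^\circ:=\frac1{26L}\sum_{l=1}^L\big(\rho_l^{\zeta_l}+\bar\rho_l^{\,-\zeta_l}\big)+\frac{12}{13}\,\tau$$
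belongs to $\mathcal M$ and has second component
$$f^\circ=\frac1{26L}\Big(R+\sum_l\zeta_lb_l\Big).$$

Consider a sample from $\rho^\circ$ whose size is Poisson with mean $26Lm$. It can be produced by merging, in random order, the samples $D_l^*$ with labels multiplied by $\zeta_l$, and independent Poisson samples from $\tau$ and the $\bar\rho_l^{\,-\zeta_l}$.

Let $\mathcal G$ be the $\sigma$-field generated by this sample, all the $D_l$ and $D_l^*$, all signs, $U$, the primed copies, and the randomness used by the decision rule. Then $E[b_l\mid\mathcal G]=a_l$. By (1.1), every $\mathcal G$-measurable choice of $\Omega$ satisfies
$$E\,\ell(f^\circ,\Omega)\ge\frac12\Big(E\|f^\circ\|-E\big\|E[f^\circ\mid\mathcal G]\big\|\Big)=\frac1{52}\int2^{-j}G_j(x)\,dx,$$
where $G_j(x)$ is (4.1) for the pair $(a(x),b(x))$. Lemma 2.1 now gives
$$\int2^{-j}G_j\le260\,p_{26\cdot2^jm}\le260\,p_{2^jm}.$$
Apply Lemma 4.3 at each $x$, and then the Cauchy–Schwarz inequality in $x$. We obtain
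$$(E\|b-a\|)^2\le C\,E\|b\|\sum_jp_{2^jm}.$$
Together with (4.5), this is (1.4).

The assertions about $O(m^{-\beta})$ follow at once. If $e_m=O(m^{-\beta})$, then (1.4) also gives, for every integer $i\ge1$,
$$e_m\le Ci\,p_m+C'(2^im)^{-\beta}.\tag{4.6}$$
If $e_m\asymp m^{-\beta}$, a large constant $i$ shows that $p_m\asymp m^{-\beta}$. The converse is immediate from (1.4). □

Taking $i$ of order $\log m$ in (4.6) gives a bound that we use below. Whenever $e_m$ decays polynomially,
$$e_m\le C\,(p_m\log m+1/m),\qquad m\ge2.\tag{4.7}$$

## 5 Estimates for $f_\mu$

### 5.1 Estimates based on entropy

We recall the argument of Yatracos [18], in the form needed for signed densities.

**Lemma 5.1** *Let $\mathcal N\subset L_1$ be nonempty with at most $2^n$ elements, $n\ge1$. There is an estimator with values in $\mathcal N$ such that, for every $\rho$ and every $t>0$,*
$$\rho^m\{\mathbf z:\|f-f_{\mathbf z}\|>3\operatorname{dist}(f,\mathcal N)+2t\}\le2\cdot4^ne^{-mt^2/2}.$$
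*In particular, $E\|f-f_{\mathbf z}\|\le3\operatorname{dist}(f,\mathcal N)+C\sqrt{n/m}$.*

**Proof:** Let $\varphi$ range over the functions $\operatorname{sign}(g-g')$ with $g,g'\in\mathcal N$. Put
$$d(g):=\max_\varphi\Big|\int g\varphi-\frac1m\sum_iy_i\varphi(x_i)\Big|,$$
and let $f_{\mathbf z}$ minimize $d$ over $\mathcal N$. For every $g\in\mathcal N$,
$$\|f_{\mathbf z}-g\|\le d(f_{\mathbf z})+d(g)\le2\|f-g\|+2d(f).$$
Hoeffding's inequality and a union bound control $d(f)$. □

This proves (1.3).

**Proof of Theorem 1.2:** Theorem 1.1 gives the equivalence of (ii) and (iii), in both forms. In the $O$ form, (i) implies (ii) by (1.3), and the converse is Corollary 4.2(b) with $q=2$.

In the $\asymp$ form, the lower bound in (ii) follows from (i) by Corollary 4.2(a). Conversely, assume (ii) and take $m=\lceil\Lambda n^{2r+1}\rceil$ in (1.3), where $\Lambda\ge1$. Then
$$3\epsilon_n\ge\big(c\Lambda^{-r/(2r+1)}-C\Lambda^{-1/2}\big)n^{-r},$$
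and the bracket is positive for large $\Lambda$. □

**Proof of Theorem 1.3(a):** As $q\uparrow1/(1-r)$, the exponent $r/(1+qr)$ decreases to $r(1-r)$. The result follows from Corollary 4.2(a) and (4.7), which applies by (1.3). □

### 5.2 Estimates that beat the entropy bound

We prove Theorem 1.3(b). Constants depend on $q$ and $r$. Put
$$s:=1-1/q,\qquad\theta:=r+1/q.$$
Since $r<s$, we have $\theta<1$ and $\theta s>r$.

*The prior.* We use a version of the classical embedding of $\ell_q$ into $L_1$. Let $h_i$ be independent symmetric random variables on $(X,dx)$ such that $\{|h_i|>\lambda\}$ has measure $\lambda^{-q}$ for $\lambda\ge1$. Then $\|h_i\|=1/s$ and
$$\Big\|\sum_ic_ih_i\Big\|\le C\|c\|_{\ell_q}.\tag{5.1}$$
To see (5.1), let $\|c\|_{\ell_q}=1$ and split each $c_ih_i$ at modulus one. The large part has $L_1$ norm $O(|c_i|^q)$. The small part has mean zero and variance $O(|c_i|^q)$.

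Divide the indices into blocks $B_j$ of size $2^{2^j}$, $j\ge0$. Put $R_j:=s2^{-jr}$ and
$$\Theta:=\Big\{\sum_ic_ih_i:\ \sum_jR_j^{-1}\sum_{i\in B_j}|c_i|\le1\Big\}.$$
This is a prior.

*Its entropy.* The functions $R_jh_i$, $i\in B_j$, are $2^{-jr}$-separated. Hence $\epsilon_n\ge cn^{-r}$.

For the upper bound, round the coordinates of a vector in the unit ball of $\ell_1^N$ toward zero to multiples of $1/k$. This has at most $(2N+1)^k$ outcomes, and the error in $\ell_q$ is at most $k^{-s}$.

Fix an integer $\nu\ge1$. Discard the blocks with $j>\nu$. In block $j\le \nu$, round to multiples of
$$\delta_j:=R_j/k_j,\qquad k_j:=\lceil2^{\theta(\nu-j)}\rceil.$$
The logarithm of the number of outcomes is at most $C\sum_{j\le\nu}k_j2^j\le C2^\nu$. By (5.1), the error is at most
$$C\Big(R_\nu+\sum_{j\le\nu}R_jk_j^{-s}\Big)\le C2^{-\nu r}.\tag{5.2}$$
Thus $\epsilon_n\asymp n^{-r}$.

*Finding the large coefficients.* Let $f=\sum c_ih_i\in\Theta$, and let $\mu\ge|f|$ be any probability density. Call $i\in B_j$, $j\le\nu$, *heavy* if $|c_i|\ge\delta_j$. There are at most $C2^\nu$ heavy indices. Deleting all other terms changes $f$ by at most (5.2).

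Fix $j\le\nu$ and put
$$\lambda:=48/\delta_j,\qquad\omega:=4\lambda^{-q},\qquad A(x):=\{i\in B_j:|h_i(x)|>\lambda\}.$$
Since $q\theta=1+qr$, we have $2^j/\omega\le C2^{\nu(1+qr)}$. Hence there is $m_1\le C\nu2^{\nu(1+qr)}$ such that $\omega m_1\ge4\nu2^j$ for every $j\le\nu$.

We use multiplicative updates in the style of [12]. Give each $i\in B_j$ weight one, and let $\pi$ denote the current weights normalized to have sum one. Read $x_1,\dots,x_{m_1}$ in turn. Whenever $\pi(A(x_t))\le\omega$, double the weights of the indices in $A(x_t)$. List every index $i$ for which $\pi(i)>\omega/2$ at some time.

The list has at most $2(m_1+1)/\omega$ entries. The final total weight is at most $2^{2^j}(1+\omega)^{m_1}$, so no weight is doubled more than $3\omega m_1$ times.

Suppose that $i$ is heavy and has not yet been listed, and condition on the past. The weight of $i$ is doubled if the next point lies in
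$$\mathcal E:=\{x:\ i\in A(x),\ \pi(A(x)\setminus\{i\})\le\omega/2\}.$$
Under Lebesgue measure, the second condition is independent of $h_i$. By Markov's inequality it holds with probability at least $1/2$. Moreover, $\mathcal E$ depends only on the moduli of the $h_k$, and their signs are independent of these moduli and of each other. Therefore
$$\int_{\mathcal E}\mu\ge\Big|\int_{\mathcal E}f\operatorname{sign}h_i\Big|=|c_i|\int_{\mathcal E}|h_i|\ge\tfrac12\delta_j\lambda^{1-q}=6\omega.$$
So the probability that $i$ is never listed is at most
$$P\big(\mathrm{Bin}(m_1,6\omega)\le3\omega m_1\big)\le e^{-3\omega m_1/4}\le e^{-3\nu}.$$

Run this procedure for every $j\le\nu$ on the same sample. The combined list has at most $2^{C\nu}$ entries. It contains every heavy index except on an event of probability at most $C2^{-\nu}$.

*Estimating them.* Round the unit $\ell_1$ ball on the listed indices, with $k=\lceil2^{\nu r/s}\rceil$. This gives a bounded set $\mathcal N\subset L_1$ with $\log\#\mathcal N\le C\nu2^{\nu r/s}$. If all heavy indices are listed, then $\operatorname{dist}(f,\mathcal N)\le C2^{-\nu r}$.

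Apply Lemma 5.1 to $m_2=\lceil\nu2^{\nu r(1/s+2)}\rceil$ fresh observations. The expected error is at most $C2^{-\nu r}$, and $m_1+m_2\le C\nu2^{\nu r/\beta}$. For a given large $m$, take the largest $\nu$ with $C\nu2^{\nu r/\beta}\le m$. This proves Theorem 1.3(b). □

### 5.3 Estimates based on tight entropy

We finish the proof of Theorem 1.4. We may assume $\Theta\ne\{0\}$. Two small opposite multiples of a fixed nonzero $f\in\Theta$, with $v=|f|/\|f\|$, show that $\gamma_m\ge c(\Theta)m^{-1/2}$. By Theorem 1.1 and Corollary 4.2(b) with $q$ close to one, $\epsilon_n=O(n^{-r})$ for some $r>0$.

Let $\rho=(\mu,f)$ be random, with finitely many values in the model. Let $D_t=(z_1,\dots,z_t)$ denote the first $t$ observations from $\rho$. Call a triple $(t,h,\eta)$ *attainable* if there are

- a countably valued function $W$ of $(\rho,D_t)$ with $H(W\mid D_t)\le h$, and
- an estimate of $f$ from $(W,D_t)$ with mean error at most $\eta$.

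Attainability is preserved when $t$ is increased. A net of $\Theta$ shows that $(0,\lceil m^{1/(2r)}\rceil,Cm^{-1/2})$ is attainable. We now trade the advice $W$ for observations.

Let $(t,h,\eta)$ be attainable and put $K:=\lceil m^\delta\rceil$. By the chain rule, some $t'\in[t,t+Km)$ satisfies $I(W;z_{t'+1}\mid D)\le h/(Km)$, where $D=D_{t'}$. This information equals
$$E\,\mathcal K\big(E[\rho\mid W,D],\,E[\rho\mid D]\big).$$
Put
$$v:=E[\mu\mid D],\qquad g:=\tfrac12\big(E[f\mid W,D]-E[f\mid D]\big)\in\Theta.$$
Lemma 2.3(b) and the factor-two bound for posterior means give
$$EJ_v(g)\le\frac{Ch}{Km},\qquad E\big\|f-E[f\mid D]-2g\big\|\le2\eta.\tag{5.3}$$

Fix $D$ and an integer $j\ge1$. By (1.5), the possible values of $g$ with $mJ_v(g)\le j$ do not contain $2^j$ points that are $2\gamma_m$-separated. Going greedily through the values of $W$, we obtain a $2\gamma_m$-net of these values with fewer than $2^j$ points. It depends measurably on $D$.

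Let $W'$ consist of the integer $j=\lfloor mJ_v(g)\rfloor+1$ and the index of the point nearest to $g$ in the corresponding net. The weights $4^{-j}$, assigned to the possible values of $W'$, sum to at most one. Hence
$$H(W'\mid D)\le2Ej\le2+Ch/K.$$
It follows that $(t+Km,\ 2+Ch/K,\ 2\eta+4\gamma_m)$ is attainable.

Repeat this step $k=\lceil1/(2r\delta)\rceil$ times. We reach a triple with $h\le C$ and $\eta\le C\gamma_m$, where constants now depend on $\Theta$ and $\delta$. Apply (5.3) once more. By (2.1), $E\|g\|\le Cm^{-1/2}$. Thus the estimator $E[f\mid D]$, which uses no advice and at most $(k+1)Km$ observations, has mean error at most $C\gamma_m$.

The constants do not depend on the distribution of $\rho$. Lemma 2.2 therefore gives $e_{(k+1)Km}\le C\gamma_m$, and Lemma 2.1 gives $e_m\le Cm^\delta\gamma_m$. The assertion about $p_m$ follows from (4.7) and $e_m\ge cm^{-1/2}$. □
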